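# On the Rate of Convergence of Fictitious Play with Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandt, Fischer, and Harrenstein showed that fictitious play can take exponentially many rounds before it plays any equilibrium action. Their examples depend on all rounds having equal weight. We show that in constant-sum games the delay survives every choice of step sizes, provided that ties are broken according to some fixed order. We construct symmetric constant-sum games with $n$ actions in which, from every initial pair of non-equilibrium actions, no equilibrium action is played for $2^{\Omega(n)}$ rounds. The step sizes may differ between the players, and both they and the tie-breaking orders may be chosen with full knowledge of the game. Five payoff values suffice, and three suffice for a suitable order. No such bound holds in the other classes of games that Brandt et al. consider. We also address their question about constant payoffs. For ordinary fictitious play in symmetric constant-sum games, an exponential delay under *all* tie-breaking rules is possible with five payoff values and impossible with fewer.

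## 1 Introduction

One way to justify Nash equilibrium is to exhibit a simple process of deliberation that leads to it. The classical candidate is *fictitious play (FP)* [5], in which each player repeatedly chooses a best response to the average of the opponent's earlier actions. In constant-sum games these averages approach the set of equilibria [17]. Brandt, Fischer, and Harrenstein [4] showed, however, that exponentially many rounds may pass before either player tries a single action used in an equilibrium. They compared this with the worst-case behavior of the Simplex method.

A defender of FP has a ready answer. In the examples of [4], the players repeat the same actions for a long time because each new observation barely changes the average. Players who respond only to the latest observation find an equilibrium action by round three in all of these examples. The fault might therefore lie with the step size $1/t$ used in round $t$, and a better step size rule might remove it.

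The Simplex method lends this hope some support. Particular pivot rules take exponentially many steps [11], but any two vertices of a polytope are joined by a path of quasi-polynomial length [10]. The corresponding question for FP is whether a short path *exists*, if the step sizes are chosen by someone who knows the game and its solution.

We show that it need not exist when ties are broken by a fixed order. There are symmetric constant-sum games with $n$ actions in which every choice of step sizes, under every such order and from every pair of non-equilibrium actions, avoids all equilibrium actions for $2^{\Omega(n)}$ rounds. The players may use different step sizes, pause, or discard the past altogether. The restriction on ties can be relaxed considerably: if the players may choose freely among their first $q$ best responses, we still obtain games with a bound of $2^{\Omega(n/q)}$.

We then determine how far this result extends. Among the classes of games treated in [4], it holds only for constant-sum games. It remains true with five payoff values, whereas in symmetric win-lose-tie games it holds for a suitable order but cannot hold for all orders.

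## 2 Related Work

The closest work is that of Brandt et al. [4], from which we take the time until the first equilibrium action as the measure of progress. They prove exponential bounds for symmetric constant-sum games, games solvable by iterated strict dominance, $2\times n$ games, games with identical interests, and games with strategic complementarities. These bounds use exponentially small payoffs. Their bound for win-lose-tie games needs unfavorable tie-breaking, and they ask whether it can be made as strong as the bound for arbitrary payoffs.

Later work on constant-sum games has concentrated on the duality gap. Daskalakis and Pan [6] showed that adversarial tie-breaking can slow its decay to $\Theta(t^{-1/n})$ in $n\times n$ games. For diagonal payoff matrices, Abernethy, Lai, and Wibisono [1] showed that a fixed tie-breaking order restores a rate of $O(t^{-1/2})$. Wang [19] found a game with rate $\Theta(t^{-1/3})$ and no ties after the first round. Abernethy, Lazarsfeld, and Wibisono [2] extended this to $\Theta(t^{-1/k})$ for every $k\ge2$. For potential games, stronger lower bounds are due to Panageas et al. [16] and, with many players, to Anagnostides et al. [3]. All of these bounds for FP concern the step size $1/t$.

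Other step sizes appear in the generalized FP of Leslie and Collins [12] and in the Frank-Wolfe method for saddle point problems studied by Gidel et al. [8]. We know of no earlier superpolynomial lower bound that holds for all step sizes. Such a bound cannot come from hiding information, since the step sizes may depend on the whole game. It must also exploit the fact that a step rescales all earlier observations by the same factor. The double oracle algorithm [13], which reweights them individually, solves every $m\times n$ constant-sum game in at most $m+n$ iterations.

Our construction borrows three devices from [4]: an equilibrium action that wins by a tiny margin, a block of equilibrium actions that all tie with each other, and geometric growth enforced by payoffs in $\{-1,0,1\}$ (for the last, see also [9]). We further use the symmetrization of Gale, Kuhn, and Tucker [7]. The new ingredient is a nested system of balance conditions, together with the argument of Lemma 2, which treats all step sizes at once.

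## 3 Preliminaries

We consider finite two-player games. The set of probability distributions, or *strategies*, over a set $I$ of actions is denoted by $\Delta(I)$, and $e_i$ is the pure strategy that plays $i$. For a nonnegative vector $x$, we write $x_I$ for its restriction to $I$ and $|x|$ for the sum of its components. An *equilibrium action* is an action that has positive probability in some Nash equilibrium.

A *symmetric constant-sum game* is given by a skew-symmetric matrix $P$. For either player, action $i$ yields payoff $(Px)_i$ against strategy $x$, and $x$ is an equilibrium strategy if and only if $Px\le0$. The game is a *win-lose-tie game* if all entries of $P$ lie in $\{-1,0,1\}$.

A *weighted learning sequence* starts in round 1 with a pair of actions $(i_1,j_1)$ and the strategies $x^1=e_{i_1}$ and $y^1=e_{j_1}$. In each round $t\ge2$, player 1 plays a pure best response $i_t$ to $y^{t-1}$, player 2 plays a pure best response $j_t$ to $x^{t-1}$, and

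$$x^t=(1-\alpha_t)x^{t-1}+\alpha_te_{i_t},\qquad y^t=(1-\beta_t)y^{t-1}+\beta_te_{j_t}.$$

The *step sizes* $\alpha_t,\beta_t\in[0,1]$ are arbitrary, and we set $\alpha_1=\beta_1=1$. The sequence may be finite or infinite. An action counts as played even if its step size is zero.

*Ordinary FP* is the case $\alpha_t=\beta_t=1/t$. Constant step sizes give FP with discounting, and step size one gives the Cournot best-response dynamics. Alternating updates are obtained by letting the players use step size zero in turns.

A weighted learning sequence is *$q$-ordered* if each player has a fixed linear order on his actions such that, in every round $t\ge2$, the best response he plays is either his previous action or one of his first $q$ best responses in this order. Lexicographic tie-breaking, with or without a preference for the previous action, yields 1-ordered sequences. Like the step sizes, the orders may depend on the game and on the initial actions.

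## 4 Results

We first prove the lower bound for constant-sum games. We then show that it has no counterpart in the other classes, and finally determine how many payoff values it requires.

### 4.1 Symmetric Constant-Sum Games

**Theorem 1.** *For all integers $d,q\ge1$, there is a symmetric constant-sum game with $(4q+28)(3d+2)+3$ actions and a unique Nash equilibrium $(a^*,a^*)$ such that no $q$-ordered weighted learning sequence with $i_1,j_1\neq a^*$ plays $a^*$ in the first $2^d$ rounds. The payoffs lie in $\{0,\pm\epsilon,\pm1\}$, for a rational $\epsilon$ with $O(d\log(q+1))$ bits.*

The idea is that $a^*$ becomes a best response only when the opponent's weights on $d+1$ levels of actions are nearly in prescribed proportions. To increase the weight of a level in these proportions, a player must use all of its actions. He can move through them only if the opponent plays actions that distinguish between them, and the opponent does so only when all higher levels are roughly in proportion. Each adjustment of one level therefore forces at least two adjustments of the next.

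**The construction.** Let $k=4q+28$. We begin with a matrix $A$ whose set of rows is

$$R=\{\tau\}\cup R_0\cup\dots\cup R_d,$$

where the union is disjoint and each *level* $R_\ell$ has $k$ elements. Let $R_{\le\ell}=R_0\cup\dots\cup R_\ell$, and for $x\in\mathbb R^R$ let $X_\ell(x)=\sum_{r\in R_{\le\ell}}x_r$.

We specify a column $c$ of $A$ by the linear form $c(x)=\sum_rx_rA_{rc}$. The set of columns is $C=C_0\cup\dots\cup C_d$. For each $r\in R_0$, the set $C_0$ contains the column

$$c_r(x)=x_r-x_\tau .$$

For $1\le\ell\le d$ and each $r\in R_\ell$, the set $C_\ell$ contains the two columns

$$c_r^{\pm}(x)=x_\tau\pm\bigl(x_r-X_{\ell-1}(x)\bigr).$$

All entries of $A$ lie in $\{-1,0,1\}$. Figure 1 shows the pattern. Note that a column in $C_\ell$ with $\ell\ge1$ has the same entry in all rows of $R_{\le\ell-1}$.

| | $c_1$ | $c_2$ | $c_3^+$ | $c_3^-$ | $c_4^+$ | $c_4^-$ | $c_5^+$ | $c_5^-$ | $c_6^+$ | $c_6^-$ |
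|---|---|---|---|---|---|---|---|---|---|---|
| $\tau$ | −1 | −1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| 1 | 1 | 0 | −1 | 1 | −1 | 1 | −1 | 1 | −1 | 1 |
| 2 | 0 | 1 | −1 | 1 | −1 | 1 | −1 | 1 | −1 | 1 |
| 3 | 0 | 0 | 1 | −1 | 0 | 0 | −1 | 1 | −1 | 1 |
| 4 | 0 | 0 | 0 | 0 | 1 | −1 | −1 | 1 | −1 | 1 |
| 5 | 0 | 0 | 0 | 0 | 0 | 0 | 1 | −1 | 0 | 0 |
| 6 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 | −1 |

**Fig. 1.** The matrix $A$ for $d=2$, drawn with two rows per level instead of $k$. The levels are $\{1,2\}$, $\{3,4\}$, and $\{5,6\}$.

Call a nonnegative vector $x\in\mathbb R^R$ *winning* if $c(x)>0$ for all $c\in C$. Let

$$\delta=\tfrac12(k+1)^{-(d+1)}\qquad\text{and}\qquad\epsilon=\delta/5 .$$

**Lemma 1.** *(a) There is $\pi\in\Delta(R)$ with $c(\pi)\ge\delta$ for all $c\in C$.*

*(b) If $x$ is winning, then $x_\tau>0$ and $X_\ell(x)>k^{\ell+1}x_\tau$ for $0\le\ell\le d$.*

*Proof.* For (a), let $x_\tau=1$, let $x_r=2$ for $r\in R_0$, and recursively let $x_r=X_{\ell-1}(x)$ for $r\in R_\ell$. Then $c(x)=1$ for all $c$, and $|x|=1+2k(k+1)^d\le1/\delta$. Take $\pi=x/|x|$.

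For (b), adding $c_r^+(x)>0$ and $c_r^-(x)>0$ for some $r\in R_1$ gives $x_\tau>0$. The columns in $C_0$ give $X_0(x)>kx_\tau$. For $\ell\ge1$, the columns $c_r^+$ with $r\in R_\ell$ give

$$X_\ell(x)>X_{\ell-1}(x)+k\bigl(X_{\ell-1}(x)-x_\tau\bigr)>kX_{\ell-1}(x),$$

because $X_{\ell-1}(x)\ge X_0(x)>kx_\tau$. □

Next we symmetrize $A$ as in [7]. Let $O=R\cup C\cup\{h\}$ for a new action $h$, so that $O$ has $k(3d+2)+2$ elements, and let

$$S=\begin{pmatrix}0&A&-\mathbf 1\\-A^{\top}&0&\mathbf 1\\ \mathbf 1^{\top}&-\mathbf 1^{\top}&0\end{pmatrix}.$$

This is a symmetric win-lose-tie game. Against $x\in\Delta(O)$, the actions $r\in R$, $c\in C$, and $h$ yield

$$(Sx)_r=(Ax_C)_r-x_h,\qquad(Sx)_c=x_h-c(x_R),\qquad(Sx)_h=|x_R|-|x_C|.\tag{1}$$

The following lemma is the core of the proof.

**Lemma 2.** *If $x^T_R$ or $y^T_R$ is winning in a $q$-ordered weighted learning sequence of $S$, then $T\ge2^d$.*

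*Proof.* By symmetry we may assume that $x^T_R$ is winning. We first rescale so that weights never decrease. Let $t_0+1$ be the last round up to $T$ in which player 1 uses step size one. Define $\xi^{t_0}=0\in\mathbb R^R$ and

$$\xi^t=x_R^t\Big/\prod_{u=t_0+2}^{t}(1-\alpha_u)\qquad\text{for }t_0<t\le T.$$

Then $\xi^t-\xi^{t-1}$ is a nonnegative multiple of $e_{i_t}$ if $i_t\in R$, and is zero otherwise. Moreover, $\xi^T$ is winning.

Write $X_\ell(t)$ for $X_\ell(\xi^t)$, and define the *imbalance* at time $t$ as

$$z(t)=\max_{c\in C}\bigl(\xi^t_\tau-c(\xi^t)\bigr).$$

The columns $c_r^\pm$ show that

$$-z(t)\le\xi^t_r-X_{\ell-1}(t)\le z(t)\qquad\text{for }1\le\ell\le d\text{ and }r\in R_\ell.\tag{2}$$

For integers $t_0\le s<t\le T$, call the interval $[s,t]$ *$\ell$-good* if $X_\ell(t)-X_\ell(s)$ is positive and at least $6\max\{z(s),z(t)\}$. The interval $[t_0,T]$ is 0-good. Indeed, $z(t_0)=X_0(t_0)=0$, while $z(T)<\xi^T_\tau$ and, by Lemma 1(b), $X_0(T)>k\xi^T_\tau>0$.

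We claim that for $\ell<d$, every $\ell$-good interval $[s,t]$ can be split into two $(\ell+1)$-good intervals $[s,u]$ and $[u,t]$. By induction, $[t_0,T]$ then splits into $2^d$ intervals of length at least one, which proves the lemma.

Fix an $\ell$-good interval $[s,t]$, and let $G=X_\ell(t)-X_\ell(s)$ and $D=R_{\le\ell+1}$. Applying (2) at both endpoints shows that the weight of each $r\in R_{\ell+1}$ grows by at least $2G/3$ and at most $4G/3$ on $[s,t]$. The weight of each $r\in R_{\le\ell}$ grows by at most $G$. Hence

$$\xi^t_r-\xi^s_r\le\tfrac43G\qquad\text{for all }r\in D,\tag{3}$$

and

$$X_{\ell+1}(t)-X_{\ell+1}(s)\ge\Bigl(1+\frac{2k}3\Bigr)G=\frac{8q+59}{3}\,G.\tag{4}$$

Call a time $u$ a *checkpoint* if $u\in\{s,t\}$, or if $s<u<t$ and $j_{u+1}\in C_0\cup\dots\cup C_{\ell+1}$.

*Step 1: every checkpoint $u$ satisfies $z(u)\le3G/2$.* This is clear for $s$ and $t$. Otherwise, let $c=j_{u+1}$. This action is a best response to $x^u$, so by (1) it minimizes $c(x_R^u)$ over $C$. Since $\xi^u$ is a positive multiple of $x^u_R$, we have $z(u)=\xi^u_\tau-c(\xi^u)$.

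The form $\xi_\tau-c(\xi)$ is one of

$$2\xi_\tau-\xi_r,\qquad X_{\ell'}(\xi)-\xi_r,\qquad\xi_r-X_{\ell'}(\xi),$$

with $r\in D$ and $\ell'\le\ell$. In each case the first term is nondecreasing in time. The subtracted term grows by at most $4G/3$ between $u$ and $t$, by (3) or because $X_{\ell'}$ grows by at most $G$. The value of the form at time $u$ thus exceeds its value at time $t$ by at most $4G/3$. Therefore

$$z(u)\le z(t)+\tfrac43G\le\tfrac32G.$$

*Step 2: if $u<u'$ are consecutive checkpoints, then at most $2q+1$ distinct actions of $D$ occur among $i_{u+1},\dots,i_{u'}$.* Let $M^v$ be the set of actions that maximize $(Sy^v)_r$ over $r\in D$.

Consider a round $v$ with $u+2\le v\le u'$. Since $v-1$ is not a checkpoint, $j_v$ lies in $R$, equals $h$, or lies in $C_{\ell'}$ for some $\ell'>\ell+1$. In each case, all actions of $D$ receive the same payoff against $j_v$. Thus $M^v=M^{v-1}$ if $\beta_v<1$, and $M^v=D$ if $\beta_v=1$. It follows that each of $M^{u+1},\dots,M^{u'}$ equals $M^{u+1}$ or $D$.

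Now suppose that $u+2\le v\le u'$, that $i_v\in D$, and that $i_v\ne i_{v-1}$. As $i_v$ is a best response to $y^{v-1}$, the best responses within $D$ are exactly the elements of $M^{v-1}$. Since the sequence is $q$-ordered, $i_v$ is among the first $q$ of them. Every action of $D$ played in rounds $u+1,\dots,u'$ is therefore $i_{u+1}$, one of the first $q$ elements of $M^{u+1}$, or one of the first $q$ elements of $D$.

*Step 3: splitting the interval.* By Step 2 and (3), $X_{\ell+1}$ grows by at most $(8q+4)G/3$ between consecutive checkpoints. Let $u$ be the first checkpoint with

$$X_{\ell+1}(u)-X_{\ell+1}(s)\ge9G.$$

It exists by (4), and $u>s$. By minimality, the left-hand side is less than $9G+(8q+4)G/3$. Together with (4), this yields

$$X_{\ell+1}(t)-X_{\ell+1}(u)>\Bigl(\frac{55}3-9\Bigr)G>9G.$$

By Step 1, the imbalance at $s$, $u$, and $t$ is at most $9G/6$. Both $[s,u]$ and $[u,t]$ are therefore $(\ell+1)$-good. □

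It remains to ensure that equilibrium actions are played only against winning vectors. For $x\in\Delta(O)$, let $\mu(x)=\max_{i\in O}(Sx)_i$.

**Lemma 3.** *Every $x\in\Delta(O)$ satisfies $\max\{\mu(x),x_h\}>\epsilon$. If $x_R$ is not winning, then $\mu(x)\ge x_h$, and hence $\mu(x)>\epsilon$.*

*Proof.* Assume that $\mu(x)\le\epsilon$ and $x_h\le\epsilon$. Averaging the first equation of (1) according to $\pi$ gives $\delta|x_C|-x_h\le\epsilon$, so $|x_C|\le2\epsilon/\delta=2/5$. The third equation then gives $|x_R|\le2/5+\epsilon$. Thus $|x|\le4/5+2\epsilon<1$, a contradiction.

If $x_R$ is not winning, then $c(x_R)\le0$ for some $c\in C$, and $(Sx)_c\ge x_h$ by (1). □

*Proof of Theorem 1.* Extend $S$ by one action $a^*$ to the game

$$P=\begin{pmatrix}S&-\epsilon\mathbf 1\\ \epsilon\mathbf 1^{\top}&0\end{pmatrix}.$$

We have $Pe_{a^*}\le0$, and $Px\le0$ implies $\epsilon|x_O|\le0$. Hence $(a^*,a^*)$ is the only equilibrium.

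Consider a sequence as in the theorem, and suppose that $a^*$ is first played in round $T+1$. The first $T$ rounds use only actions in $O$. With the orders restricted to $O$, they form a $q$-ordered weighted learning sequence of $S$. Since $a^*$ is a best response to $x^T$ or $y^T$, we have $\mu(x^T)\le\epsilon$ or $\mu(y^T)\le\epsilon$. By Lemma 3, $x^T_R$ or $y^T_R$ is winning. By Lemma 2, $T\ge2^d$. □

Consecutive rounds with the same pair of actions can be merged into one round with larger step sizes, and the resulting sequence is still $q$-ordered. Theorem 1 therefore also shows that the players must *change* their actions exponentially often. An implementation that jumps directly to the next change still takes exponential time.

The restriction on tie-breaking enters only in Step 2. It can be dropped when the step sizes cannot produce exact ties there.

**Corollary 1.** *In the game of Theorem 1, replace the first round by initial strategies $x^1,y^1\in\Delta(C)$. Assume that the components of each are linearly independent over $\mathbb Q$, as is the case for almost every choice. If all step sizes from round 2 on are rational and less than one, then $a^*$ is not played in the first $2^d$ rounds, however ties are broken.*

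*Proof.* Let $r,r'\in R\setminus\{\tau\}$ be distinct, with the level of $r$ at least that of $r'$. The difference $A_{rc}-A_{r'c}$ is not constant in $c$. It has opposite signs at $c_r$ and $c_{r'}$ if $r\in R_0$, and at $c_r^+$ and $c_r^-$ otherwise.

Each $y^t$ is the sum of a rational vector and $\lambda y^1$, for some rational $\lambda>0$. Since $|y^1|=1$, the payoff difference between $r$ and $r'$ against $y^t$ can be written as

$$\sum_{c\in C}\bigl(\lambda(A_{rc}-A_{r'c})+\rho\bigr)y^1_c$$

with $\rho$ rational. It is nonzero by linear independence. In Step 2, the sets $M^{u+1},\dots,M^{u'}$ thus all equal the same singleton, and the conclusion of that step holds under any tie-breaking. The same applies with the players exchanged. The rest of the proof is unchanged, with $t_0=0$ and $\xi^1=0$. □

### 4.2 Dominance Solvable Games, Identical Interest Games, and $2\times n$ Games

For ordinary FP, the bounds of [4] hold equally in all the classes considered there. Arbitrary step sizes separate constant-sum games from the rest. The following proposition collects standard facts about best-response cycles (cf. [14, 15]), and we include the proof for completeness.

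A game has *identical interests* if it has the same best responses as a game in which both players receive the same payoff. It has *strategic complementarities* if the actions are linearly ordered and the gain from switching to a higher action strictly increases with the opponent's action.

**Proposition 1.** *Consider an $m\times n$ game that is solvable by iterated strict dominance, has identical interests or a potential, has $m=2$, or has strategic complementarities. If all step sizes equal one, then an equilibrium action is played within $m+n$ rounds, from every start and under any tie-breaking.*

*Proof.* Each term of the sequence $i_1,j_2,i_3,j_4,\dots$ is a best response to its predecessor. Some action occurs twice among the first $m+n+1$ terms, so the first $m+n$ terms contain all actions of a best-response cycle. We show that every such cycle contains an equilibrium action.

Under iterated strict dominance, no action of the cycle can be the first of them to be eliminated, as it is a best response to an action that is still present. The cycle thus consists of the two surviving actions, which form an equilibrium.

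A common payoff or potential, evaluated at consecutive pairs of actions, never decreases along the cycle. It is therefore constant, and any two consecutive actions are best responses to each other.

If $m=2$ and the cycle contains both rows, then one of them is an equilibrium action. If it contains only one row, then this row and its successor form an equilibrium.

Under strategic complementarities, every best response to a higher action is at least as high as every best response to a lower one. The highest row and the highest column of the cycle are therefore best responses to each other. □

### 4.3 Games with Constant Payoffs

The exponentially small payoff in Theorem 1 is not needed. The game $S$ is already a win-lose-tie game, and $a^*$ can be replaced by a block of actions with constant payoffs.

**Theorem 2.** *For all integers $d,q\ge1$, there is a symmetric constant-sum game with $(8q+56)(3d+2)+5$ actions and payoffs in $\{0,\pm\frac12,\pm1\}$ in which the following hold whenever neither initial action is an equilibrium action.*

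*(a) No $q$-ordered weighted learning sequence plays an equilibrium action in the first $2^d$ rounds.*

*(b) Ordinary FP plays no equilibrium action in the first $(4q+28)^{d+1}$ rounds, however ties are broken.*

*There is also a symmetric win-lose-tie game of the same size in which (a) and (b) hold provided that ties between equilibrium and non-equilibrium actions are resolved in favor of the latter. This includes lexicographic tie-breaking for a suitable numbering of the actions.*

*Proof.* Let $B$ be the matrix obtained from $S$ by appending the row $e_h^{\top}$, and let $E$ be a set of new actions, one for each row of $B$. For $\theta\in\{\frac12,1\}$, consider the game on $O\cup E$ given by

$$P^\theta=\begin{pmatrix}S&-\theta B^{\top}\\ \theta B&0\end{pmatrix}.$$

It has the stated number of actions. Its payoffs lie in $\{0,\pm\frac12,\pm1\}$ for $\theta=\frac12$, and in $\{0,\pm1\}$ for $\theta=1$.

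We first show that $E$ is the set of equilibrium actions. By Lemma 3, every $x\in\Delta(O)$ satisfies

$$\max_{i\in E}(Bx)_i=\max\{\mu(x),x_h\}>\epsilon.\tag{5}$$

By the minimax theorem, there is $\sigma\in\Delta(E)$ such that all components of $B^{\top}\sigma$ are positive. As this condition is open, we may assume that $\sigma$ has full support on $E$. Then $P^\theta\sigma\le0$, so every action in $E$ is an equilibrium action. Conversely, any equilibrium strategy $x$ satisfies $0\ge\sigma^{\top}P^\theta x=\theta\sigma^{\top}Bx_O$, which forces $x_O=0$.

Now let $x\in\Delta(O)$ be such that $x_R$ is not winning. By Lemma 3 and (5), the best payoff against $x$ is $\mu(x)>0$ within $O$, and $\theta\mu(x)$ within $E$. For $\theta=\frac12$, no action in $E$ is a best response to $x$. For $\theta=1$, some action in $O$ is a best response, so under the proviso no action in $E$ is played against $x$.

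In both games, therefore, if an action in $E$ is first played in round $T+1$, then $x^T_R$ or $y^T_R$ is winning. Statement (a) follows from Lemma 2, applied to the first $T$ rounds. For (b), note that under ordinary FP one of $Tx^T_R$ and $Ty^T_R$ is a winning vector with integer components. By Lemma 1(b), its $\tau$-component is at least one, and its components sum to more than $k^{d+1}$. Hence $T>k^{d+1}$. □

The theorem is tight in the number of payoff values. A skew-symmetric matrix with fewer than five distinct entries is a multiple of a win-lose-tie matrix, and for these some proviso on ties is unavoidable.

**Proposition 2.** *In a symmetric win-lose-tie game, every non-equilibrium action has a best response that is an equilibrium action. Hence, from every start, ordinary FP with a suitable tie-breaking order plays an equilibrium action by round 2.*

*Proof.* A theorem of Tucker [18] states that for every skew-symmetric matrix $P$ there is a strategy $\sigma$ such that $P\sigma\le0$ and all components of $\sigma-P\sigma$ are positive. If $i$ is not an equilibrium action, then $\sigma_i=0$ and thus $(P\sigma)_i<0$. Some $j$ with $\sigma_j>0$ therefore has $P_{ij}=-1$. This $j$ is an equilibrium action, and it obtains the largest possible payoff against $i$. □

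Brandt et al. [4] ask whether their bound for win-lose-tie games can be made as strong as their bound for arbitrary payoffs. The difference they point out is that the former needs a worst-case learning sequence. For symmetric constant-sum games, Proposition 2 shows that this need cannot be removed, and Theorem 2(b) shows that two more payoff values remove it.

## 5 Conclusion

In constant-sum games, the slowness of fictitious play is not caused by its step sizes. If ties are broken by any fixed order, then even step sizes tailored to the game may leave the players without a single equilibrium action for exponentially many rounds. Throughout this time, the supports of their strategies are disjoint from those of all equilibria. In the other classes studied by Brandt et al., a linear number of rounds suffices once the players forget the past.

Two questions remain open. First, our bound of $2^{\Omega(n/q)}$ is superpolynomial for $q=o(n/\log n)$, but it does not cover the case in which step sizes and tie-breaking are both unrestricted. We do not know whether a path of polynomial length always exists in that case. Second, we do not know whether, for a fixed order, suitable step sizes always reach an equilibrium action within $2^{O(n)}$ rounds, regardless of the payoffs.
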